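# On Lower Bounds for the Error of the Extended Kalman Filter on Stiefel Manifolds when the Particle is Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant Gaussian matrix is observed $m$ times through noisy measurements on a connected real or complex Stiefel manifold. We bound from below the error, averaged over the prior, of the extended Kalman filter of Figueras, Persson and Viitasaari. If the noise is added to the matrix itself, as in their simulations, then at every noise level the mean square error is at least of order $(\log m)^{-d}$, where $d$ is the real codimension of the rank-deficient matrices. On real spheres this order is exact. Among equivariant gradient filters with gains fixed in advance, the best rate valid for all $m$ is exactly $m^{-d/(d+1)}$. If the matrix is projected before the noise is added, as in their convergence theorem, the probability of a large error decays at most polynomially. This holds for their filter, and for every equivariant filter that stores only its current estimate and has mean square error $O(1/m)$.

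**Contents.** 1. Introduction · 2. Filters on Stiefel manifolds · 3. Proofs · 4. Consequences for simulations

## 1. Introduction

A radio system with $n$ antennas and $k$ receivers is described by an $n$ by $k$ matrix, of which one often measures only the orthogonal polar factor. Such measurements lie on a Stiefel manifold. For $k=1$ they are the spherical data of directional statistics. Figueras, Persson and Viitasaari [5] proposed an extended Kalman filter for them, which moves the estimate along a geodesic towards each new measurement. Theorem 2.9 of their paper [6] states that this filter converges in probability when the particle is constant. It gives no rate, but the simulations in [6] suggest that for small noise the filter is about as fast as the linear Kalman filter. The linear filter has mean square error of order $1/m$ and makes large errors with exponentially small probability. How much of this can hold on a Stiefel manifold?

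Two measurement models occur in [6]. In the theorem, the particle is projected to the manifold before the noise is added. In the simulations, as described in [6, Section 4], it is not. We call these models *normalised* and *unnormalised*. Throughout, the manifold is connected and errors are averaged over the Gaussian prior.

For the unnormalised model we obtain the following, at every noise level. Here $d=n-k+1$ in the real case and $d=2(n-k+1)$ in the complex case.

| Estimator | Mean square error |
|---|---|
| The filter of [6] | at least $c(\log m)^{-d}$, with exact asymptotics on real spheres |
| The best gradient filter (Definition 2.3) | $O(m^{-d/(d+1)})$, and never $o(m^{-d/(d+1)})$ |
| The projected sample average | $O(1/m)$, with an extra factor $\log m$ if $d=2$ |

Thus the filter of [6] needs at least $\exp(c\epsilon^{-1/d})$ measurements to reach mean square error $\epsilon$, although polynomially many suffice. Gradient filters include that filter with arbitrary gains in $[0,1]$ fixed in advance, so no retuning restores the linear rate. In the normalised model, we show that the convergence in probability is never faster than polynomial.

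With gains $1/m$, the filter is the inductive mean of Sturm [13]. Such recursions were studied for data supported in a convex ball in [1] and, on Stiefel manifolds, in [2]. It is classical that steps $1/m$ are slow when the restoring force is weak [3, 10]; see [14, 15] for manifolds. We owe that mechanism to this literature. The closest lower bound we know for arbitrary steps is due to Ge, Kakade, Kidambi and Netrapalli [7, Theorem 4]. It shows that, for least squares, the last iterate infinitely often loses a factor close to the condition number. In our non-convex problem the exponent of $m$ changes, and we determine it. The lower bound for Fréchet means in [8] is of a different kind, since it applies to all estimators.

Section 2 describes the filters and states the results. Section 3 contains the proofs, which do not use the convergence theorem of [6]. Section 4 relates the results to the simulations in [6].

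## 2. Filters on Stiefel manifolds

### 2.1. Background

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb K$. Assume $1\le k\le n$, with $k<n$ if $\mathbb K=\mathbb R$. Then
$$\mathrm{St}=\{x\in \mathrm M_{n,k}(\mathbb K):x^*x=I_k\}$$
is connected. Put
$$d=\beta(n-k+1),\qquad D=\beta nk .$$
We have $2\le d\le D$, and $d=D$ when $k=1$.

Write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$, with norm $|X|$, and write $\|\cdot\|$ for operator norms. Let $\operatorname{pr}(X)=X(X^*X)^{-1/2}$. Let $o=(e_1,\dots,e_k)\in\mathrm{St}$, and let $dx$ be the uniform probability measure on $\mathrm{St}$. The group $U_n$ is $O(n)$ or $U(n)$, according to $\mathbb K$.

We use the canonical metric $g_c(V,W)=\langle V,(I-\frac12xx^*)W\rangle$. It is the quotient of the metric $\frac12\langle\cdot,\cdot\rangle$ on $U_n$; see [4]. So every geodesic can be written as $e^{t\Omega}x$, with $\Omega^*=-\Omega$ and speed $|\Omega|/\sqrt2$. The distance $\operatorname{dist}(x,y)$ is comparable to $|x-y|$. Hence for $x,y\in\mathrm{St}$ we can measurably choose $a\in U_n$ with
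$$ax=y,\qquad |a-I|\le C|x-y|. \tag{2.1}$$
The gradient of a linear function is
$$\operatorname{grad}_x\langle X,x\rangle=X-xX^*x. \tag{2.2}$$

A *symmetry* is a map $X\mapsto aXb$ or $X\mapsto a\bar Xb$ with $a\in U_n$ and $b\in U_k$. Symmetries commute with $\operatorname{pr}$, and they preserve $g_c$, $dx$ and centred isotropic Gaussian laws.

Call a matrix *diagonal* if it equals $o\operatorname{diag}(s_1,\dots,s_k)$ with real $s_i$. These are exactly the matrices fixed by conjugation and, for each $i\le n$, by changing the signs of row $i$ and of column $i$ (if there is one). Therefore a matrix constructed equivariantly from diagonal matrices is diagonal. The only diagonal tangent vector at $o$ is zero.

### 2.2. The filtering problem

Fix $\mu_0\in\mathrm{St}$ and $\sigma_0,\xi>0$. Let $X_0\sim N(\mu_0,\sigma_0^2I)$ and $\varepsilon_1,\varepsilon_2,\ldots\sim N(0,\xi^2I)$ be independent, with variances given per real coordinate. We estimate $p=\operatorname{pr}(X_0)$ from normalised measurements
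$$Z_m=\operatorname{pr}(p+\varepsilon_m) \tag{N}$$
or from unnormalised measurements
$$Z_m=\operatorname{pr}(X_0+\varepsilon_m). \tag{U}$$
For estimates $\mu_m\in\mathrm{St}$, put
$$R_m=\mathbb E\operatorname{dist}^2(\mu_m,p),\qquad Q_m=\mathbb P(|\mu_m-p|\ge1).$$
Since $Q_m\le CR_m$, lower bounds for $Q_m$ also bound $R_m$. Positive constants $c,C$ may depend on the manifold, on $\xi$ and $\sigma_0$, and on the filter. They never depend on $m$ or on the value of the particle. Bounds involving $\log m$ are for $m\ge2$.

The following elementary result serves as a benchmark.

**Proposition 2.1.** *Let $\mu_m$ maximise $\langle Z_1+\dots+Z_m,\cdot\rangle$ over $\mathrm{St}$. In model (N), $R_m\le C/m$ and $Q_m\le Ce^{-cm}$. In model (U), $R_m\le C/m$ if $d\ge3$, and $R_m\le C(\log m)/m$ if $d=2$.*

For a constant particle, the filter of [6] takes the following form. Here $\hat\eta(v)=v\mathcal M/(\mathcal M+v)$, where the constant $\mathcal M>0$ is the maximal scalar variance of [6]. We set $\log_xz=0$ on the cut locus, which is a null set.

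> **Algorithm 1.** Start from $\mu_0$ and $v_0=\sigma_0^2$. For $m=1,2,\dots$ set
> 1. $K_m=v_{m-1}/(v_{m-1}+\xi^2)$,
> 2. $\mu_m=\exp_{\mu_{m-1}}(K_m\log_{\mu_{m-1}}Z_m)$,
> 3. $v_m=\hat\eta^{-1}((1-K_m)\hat\eta(v_{m-1}))$.

Step 3 says that $\xi^2/v_m=\xi^2/v_{m-1}+1+v_{m-1}/\mathcal M$. Hence $v_m\le\xi^2/m$, and then $\xi^2/v_m=m+O(\log m)$. For any gains we write $T_m=K_1+\dots+K_m$. The gains of Algorithm 1 thus satisfy
$$K_m=\frac1m+O\Big(\frac{\log m}{m^2}\Big),\qquad T_m=\log m+O(1). \tag{2.3}$$

To see how far the algorithm can be improved, we place it in two larger classes.

**Definition 2.2.** An *equivariant filter* is a recursion $\mu_m=\Phi_m(\mu_{m-1},Z_m)$ started at $\mu_0$, where the $\Phi_m:\mathrm{St}\times\mathrm{St}\to\mathrm{St}$ are deterministic Borel maps that commute with all symmetries. Its *step sizes* and their sums are
$$\kappa_m=\Big(\int|\Phi_m(x,z)-x|^2dz\Big)^{1/2},\qquad \bar\kappa_m=\kappa_1+\dots+\kappa_m .$$
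They do not depend on $x$.

This allows gains that depend on the length of the current innovation, as well as iterated updates. It does not allow storing any data other than $\mu_m$.

Suppose that $\ell:\mathrm{St}\times\mathrm{St}\to\mathbb R$ is Lipschitz and invariant under symmetries. Then $\int\ell(o,z)z\,dz$ is diagonal and invariant under permutations. So for some real $\lambda$,
$$\int\ell(x,z)\,z\,dz=-\lambda x\qquad\text{for all }x. \tag{2.4}$$
We call $\ell$ a *loss* if $\lambda>0$, that is, if $\ell(x,z)$ is negatively correlated with $\langle x,z\rangle$.

**Definition 2.3.** An equivariant filter is a *gradient filter* with gains $K_m\in[0,1]$ if $\kappa_m\ge cK_m$ and, for some loss $\ell$,
$$|\Phi_m(x,z)-x+K_m\operatorname{grad}_x\ell(x,z)|\le CK_m^2$$
for all $m$ and $x$ and almost every $z$. In particular, $\kappa_m$ is comparable to $K_m$.

**Example 2.4** (The geodesic filter). Step 2 of Algorithm 1, with any deterministic gains in $[0,1]$, is a gradient filter for $\ell=\frac12\operatorname{dist}^2$. Only $\lambda>0$ needs an argument. Pair (2.4) with $X$ and take gradients to get
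$$\int\log_x(z)\,\langle X,z\rangle\,dz=\lambda(X-xX^*x).$$
The real-linear map $X\mapsto X-xX^*x$ is positive semidefinite and non-zero. Taking traces shows that $\lambda$ has the sign of $\int\langle\log_xz,z\rangle dz$.

Write the minimising geodesic from $x$ to $z$ as $e^{it\Theta}x$, $0\le t\le1$, with $\Theta$ Hermitian and speed $|\Theta|/\sqrt2$. Then $\|\Theta\|\le\pi$, since otherwise a smaller logarithm of $e^{i\Theta}$ would give a shorter curve. Hence
$$\langle\log_xz,z\rangle=\operatorname{tr}(x^*\Theta\sin(\Theta)x)\ge0 .$$
The inequality is strict for $z\ne x$ near $x$, so $\lambda>0$.

**Example 2.5** (The Möbius filter). For $Y\in\mathrm M_{n,k}(\mathbb K)$ let $H(Y)=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$. Apply $e^{KH(z)}$ to $\binom{x}{I_k}$, and divide the upper block by the lower block. With $K=K_m$ this gives
$$\Phi_m(x,z)=\big(x+(\cosh K-1)zz^*x+z\sinh K\big)\big(I\cosh K+z^*x\sinh K\big)^{-1}.$$
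The result lies in $\mathrm{St}$ because $e^{KH(z)}$ preserves the form $\operatorname{diag}(I_n,-I_k)$. The update is equivariant and equals $x+K(z-xz^*x)+O(K^2)$. For $K>0$ it is not the identity map, since its derivative at $x=z$ has norm at most $e^{-K}$. By continuity in $K$ we get $\kappa_m\ge cK_m$. So this is a gradient filter for $\ell=\frac12|x-z|^2$.

We can now state the results. Unless a sphere is specified, they hold on every connected Stiefel manifold. All of them hold for all $\xi,\sigma_0>0$.

**Theorem 2.6.** *Consider Algorithm 1 in model (U).*

1. *We have $Q_m\ge c(\log m)^{-d}$.*
2. *On the real sphere $\mathbb S^{n-1}$, $n\ge2$, where $d=n$, there is $C_n\in(0,\infty)$ depending only on $n$ such that*
$$\lim_{m\to\infty}(\log m)^nR_m=C_n\,(\xi/\sigma_0)^n\,e^{-1/(2\sigma_0^2)} .$$

**Theorem 2.7.** *Consider model (U).*

1. *Every gradient filter satisfies $\limsup_m m^{d/(d+1)}R_m>0$.*
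2. *Every equivariant filter satisfies $\limsup_m m^{D/(D+1)}R_m>0$.*
3. *The Möbius filter with $K_m=m^{-d/(d+1)}$ satisfies $R_m\le Cm^{-d/(d+1)}$. With the gains of Algorithm 1, it satisfies $c(\log m)^{-d}\le R_m\le C(\log m)^{-d}$.*

**Theorem 2.8.** *Consider model (N).*

1. *Algorithm 1 satisfies $Q_m\ge cm^{-C}$. So does every equivariant filter with $R_m=O(1/m)$.*
2. *Such filters exist: the Möbius filter with $K_m=\min(1,A/m)$ has $R_m=O(1/m)$ if $A$ is large enough.*

*Remark.* For $k=1$, Theorem 2.7 gives the optimal rate among all equivariant filters. For $k\ge2$ it places the optimal exponent for that larger class between $d/(d+1)$ and $D/(D+1)$. Its lower bounds concern infinitely many $m$, and do not cover gains tuned to one final time. For Algorithm 1 itself, we prove an upper bound only on real spheres.

## 3. Proofs

### 3.1. Proof of Proposition 2.1

We begin with facts that are used in all the proofs. Write a standard Gaussian matrix as $G=\operatorname{pr}(G)S$. Then $\operatorname{pr}(G)$ is uniform and independent of $S$, and $\mathbb ES=\alpha\xi I_k$ for some $\alpha>0$. The Gaussian shift formula shows that $\operatorname{pr}(X+\varepsilon_1)$ has density
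$$f_X(z)=e^{-|X|^2/(2\xi^2)}\,\mathbb E\,e^{\langle X,zS\rangle/\xi}=1+\alpha\langle X,z\rangle+O(|X|^2). \tag{3.1}$$
This is positive and smooth in $(X,z)$. For $|X|\le\sqrt k$ we have $c\le f_X\le C$, and $\log f_X$ is $C|X|$-Lipschitz.

The density of $X_0$ lies between $w_-(|X|)$ and $w_+(|X|)$, where
$$w_\pm(r)=(2\pi\sigma_0^2)^{-D/2}\exp\big(-(r\mp\sqrt k)^2/(2\sigma_0^2)\big).$$
Under Lebesgue measure, the singular values $s_1\ge\dots\ge s_k$ of $X$ have the classical density proportional to
$$\prod_is_i^{d-1}\prod_{i<j}(s_i^2-s_j^2)^\beta. \tag{3.2}$$
Hence the finite measure $\nu(dX)=w_+(|X|)\,dX$ satisfies
$$\nu(s_k\le t)\le Ct^d. \tag{3.3}$$

**Lemma 3.1.** *There is $c_0\in(0,\frac12]$ such that every $X$ of full rank satisfies*
$$\mathbb E\operatorname{pr}(X+\varepsilon_1)=\operatorname{pr}(X)\Gamma,\qquad gI\preceq\Gamma\preceq I,\qquad g=g(X):=c_0\min(s_k,1),$$
*with $\Gamma$ Hermitian. The expectation is taken in $\mathrm M_{n,k}(\mathbb K)$.*

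*Proof.* We may assume that $X=o\operatorname{diag}(s_1,\dots,s_k)$. The expectation is then diagonal, with entries $\gamma_i\le1$.

Fix $i$. Freeze all real coordinates of $Y=X+\varepsilon_1$ except $t=\operatorname{Re}Y_{ii}$, and let $N(t)$ be the nuclear norm of $Y$. This function is convex. Its right derivative $\psi(t)$ equals $\operatorname{Re}\operatorname{pr}(Y)_{ii}$ whenever $Y$ has full rank.

Let $\zeta\sim N(0,\xi^2)$ be independent of the frozen coordinates. Changing the sign of row $i$ shows that $\mathbb E\psi(\zeta)=0$. Therefore
$$\gamma_i=\mathbb E[\psi(s_i+\zeta)-\psi(\zeta)]=\mathbb E\int\mathbb P(t-s_i\le\zeta<t)\,d\psi(t).$$
With a positive probability that does not depend on $X$, the frozen part of row $i$ and column $i$ has nuclear norm at most $1$. On that event, $N(t)-|t|$ stays within $1$ of a constant. Convexity then gives $\psi(4)\ge\frac12$ and $\psi(-4)\le-\frac12$. On $[-4,4]$ the integrand is at least $c\min(s_i,1)$, which proves the lemma. ∎

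*Proof of Proposition 2.1.* Condition on $X_0$. Put $X=p$ in model (N) and $X=X_0$ in model (U). Let $\bar Z$ be the average of $Z_1,\dots,Z_m$. By Lemma 3.1 and the maximality of $\mu_m$,
$$\tfrac g2|\mu_m-p|^2\le\langle p\Gamma,p-\mu_m\rangle\le\langle p\Gamma-\bar Z,p-\mu_m\rangle .$$
Thus $|\mu_m-p|\le2|\bar Z-p\Gamma|/g$, and the conditional mean square error is at most $C\min(1,1/(mg^2))$. In model (U), integrate this using (3.3). In model (N) we have $g=c_0$, and Hoeffding's inequality bounds $Q_m$. ∎

### 3.2. Proof of the lower bounds

Fix an equivariant filter. Under $\mathbb P_X$, let the measurements be $\operatorname{pr}(X+\varepsilon_m)$, let $p=\operatorname{pr}(X)$, and let the starting point be *uniform* and independent of the measurements. Let $\mathcal L$ be either $\operatorname{dist}^2(\mu_m,p)$ or the indicator of $|\mu_m-p|\ge1$. By equivariance, $\mathbb E_X\mathcal L$ depends only on the singular values of $X$.

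**Lemma 3.2.** *In model (N), $c\,\mathbb E_o\mathcal L\le\mathbb E\mathcal L\le C\,\mathbb E_o\mathcal L$. In model (U),*
$$\int\mathbb E_X\mathcal L\;w_-(|X|)\,dX\le\mathbb E\mathcal L\le\int\mathbb E_X\mathcal L\;w_+(|X|)\,dX .$$

*Proof.* Replacing $X$ by $aX$, with $a\in U_n$, has the same effect on the law of $\mathcal L$ as replacing $\mu_0$ by $a^{-1}\mu_0$. So when we integrate $X$ against a $U_n$-invariant measure, we may take the starting point uniform. Now use the bounds $w_\pm$ in model (U). In model (N), use that the density of $p$ is bounded above and below, by (3.1) with $\sigma_0$ in place of $\xi$. ∎

The next lemma limits how fast a filter can empty any part of the manifold. It needs no regularity of the updates, so the cut locus causes no difficulty.

**Lemma 3.3.** *If $|X|\le\sqrt k$, then the law of $\mu_m$ under $\mathbb P_X$ dominates $\exp(-C|X|\bar\kappa_m)\,dx$.*

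*Proof.* By (2.1), choose $a_u\in U_n$ with $a_uo=\Phi_m(o,u)$ and $|a_u-I|\le C|\Phi_m(o,u)-o|$. Let $db$ be the Haar probability measure on $U_n$. For $\varphi\ge0$, equivariance and the substitution $b\mapsto ba_u^{-1}$ give
$$\begin{aligned}\iint\varphi(\Phi_m(x,z))f_X(z)\,dx\,dz&=\iint\varphi(ba_uo)f_X(bu)\,db\,du\\&=\int\varphi(bo)\int f_X(ba_u^{-1}u)\,du\,db .\end{aligned}$$
By the Lipschitz bound on $\log f_X$, the inner integral is at least
$$\int e^{-C|X||a_u-I|}f_X(bu)\,du\ge e^{-C|X|\kappa_m}.$$
The last step is Jensen's inequality for the probability measure $f_X(bu)\,du\le C\,du$. Induction on $m$ finishes the proof. ∎

On the other hand, an accurate filter must take small steps.

**Lemma 3.4.** *In either model, $R_m=O(1/m)$ implies $\bar\kappa_m=O(\log m)$. If $R_m=o(m^{-a})$ with $\frac12<a<1$, then $\sum\kappa_m^2<\infty$ and $\bar\kappa_m=o(m^{1-a})$.*

*Proof.* Let $X$ be diagonal with positive entries and $|X|\le\sqrt k$, so that $p=o$. The mean displacement at $x=bo$, with $b\in U_n$, is
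$$M(x)=\int(\Phi_m(x,z)-x)f_X(z)\,dz=b\int(\Phi_m(o,u)-o)f_X(bu)\,du .$$
By (2.1), $|M(x)-M(o)|\le C\kappa_m|x-o|$. The matrix $M(o)$ is diagonal and has norm at most $C\kappa_m$. Therefore
$$|\langle x-o,M(o)\rangle|\le C\kappa_m\sum_i(1-\operatorname{Re}x_{ii})=\tfrac12C\kappa_m|x-o|^2 .$$
Expanding the square and using $f_X\ge c$, we obtain
$$\int|\Phi_m(x,z)-o|^2f_X(z)\,dz\ge(1-C\kappa_m)|x-o|^2+c\kappa_m^2 .$$

Put $u_m=\mathbb E_o|\mu_m-p|^2$ in model (N), and $u_m=\int_{|X|\le1}\mathbb E_X|\mu_m-p|^2dX$ in model (U). Then $u_m\le CR_m$ by Lemma 3.2, and
$$c\kappa_m^2\le u_m-u_{m-1}+C\kappa_mu_{m-1}\le u_m-u_{m-1}+\tfrac c2\kappa_m^2+C'u_{m-1}^2 .$$
Let $\rho_N=\max_{N\le m\le2N}R_m$. Summing, and then applying the Cauchy–Schwarz inequality, gives
$$\sum_{N<m\le2N}\kappa_m^2\le C(\rho_N+N\rho_N^2),\qquad\sum_{N<m\le2N}\kappa_m\le C\big(\sqrt{N\rho_N}+N\rho_N\big).$$
Both claims follow by summing over $N=1,2,4,\dots$ ∎

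Lemma 3.3 shows that a filter is slow when all of $X$ is small. To reach the exponent $d$, we must show that one small singular value is enough, although the other columns then exert a force of constant order.

**Lemma 3.5.** *In model (U), a gradient filter with $\sum K_m^2<\infty$ satisfies $Q_m\ge c(1+T_m)^{-d}$.*

*Proof.* Let $F_X(x)=\int\ell(x,z)f_X(z)\,dz$. The formula $F_X(bo)=\int\ell(o,u)f_X(bu)\,du$ shows that $F$ is smooth in $(X,x)$. The mean displacement at step $j$ is $-K_j\operatorname{grad}F_X+O(K_j^2)$. By (2.2), (2.4) and (3.1),
$$-\operatorname{grad}F_X(x)=\alpha\lambda(X-xX^*x)+O(|X|^2), \tag{3.4}$$
where the remainder is bounded in the $C^2$ norm with respect to $x$.

Let $\delta\in(0,\frac12]$ be a small constant. For $s_1,\dots,s_{k-1}\in[\delta,2\delta]$ and $0<s\le\delta/2$, put
$$X=o\operatorname{diag}(s_1,\dots,s_{k-1},s),\qquad\Sigma=\operatorname{diag}(s_1,\dots,s_{k-1},0),\qquad X'=o\Sigma .$$
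The target is $p=o$. We shall trap the filter near $q=(e_1,\dots,e_{k-1},-e_k)$, which satisfies $|q-p|=2$. Define
$$J_X(x)=-\langle q,\operatorname{grad}F_X(x)\rangle .$$
We claim that if $\delta$ is small enough, then
$$J_{X'}(x)\ge0\qquad\text{whenever }|x-q|\le1. \tag{3.5}$$
For $k=1$ this holds because $F_0$ is constant. Suppose that $k\ge2$. Write $x_i$ for the columns of $x$, and put
$$V(x)=\sum_{i<k}|x_i-e_i|^2,\qquad\mathcal C=\{V=0\}.$$
By (2.1) for $(k-1)$-frames, $\operatorname{dist}^2(x,\mathcal C)\le CV(x)$.

*The linear term.* Write $q^*x=h+w$, with $h$ Hermitian and $w$ skew-Hermitian. We have $h\preceq I$ and $2\operatorname{tr}(I-h)=|x-q|^2\le1$, so $0\preceq h\preceq I$. The Hermitian part of $(q^*x)^2$ is therefore $h^2+w^2\preceq h$. Since $X'=q\Sigma$,
$$\langle q,X'-xX'^*x\rangle=\operatorname{Re}\operatorname{tr}\Sigma\big(I-(q^*x)^2\big)\ge\operatorname{tr}\Sigma(I-h)\ge\tfrac\delta2V(x).$$

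*The remainder.* The vector $\operatorname{grad}F_{X'}(o)$ is diagonal and tangent, hence zero. The group $U_{n-k+1}$, acting on the last $n-k+1$ rows, fixes $X'$ and is transitive on $\mathcal C$. So $\mathcal C$ consists of critical points of $F_{X'}$, and at those points the Hessian annihilates $T\mathcal C$. By (2.2),
$$J_{X'}(x)=-g_c\big(q-xq^*x,\operatorname{grad}F_{X'}(x)\big).$$
For $x\in\mathcal C$, the first $k-1$ columns of the tangent vector $q-xq^*x$ vanish, so it lies in $T_x\mathcal C$. Hence $J_{X'}$ and its differential both vanish on $\mathcal C$.

This holds for all real $s_1,\dots,s_{k-1}$. It therefore holds separately for the part of $J_{X'}$ that is linear in $X'$ and for the remainder. By (3.4) and Taylor's theorem, the remainder has absolute value at most $C\delta^2\operatorname{dist}^2(x,\mathcal C)$. Thus $J_{X'}\ge(\alpha\lambda\delta/2-C\delta^2)V$ on $\{|x-q|\le1\}$. This proves (3.5), and we fix $\delta$.

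*Trapping.* By smoothness in $X$ and (3.5), $J_X(x)\ge-Cs$ for $|x-q|\le1$. Let $\Psi_j=\min(1,|\mu_j-q|^2)$, and recall that $|x-q|^2=2k-2\langle q,x\rangle$. It follows that
$$\mathbb E_X[\Psi_j\mid\mu_0,\dots,\mu_{j-1}]\le\Psi_{j-1}+C_1(sK_j+K_j^2).$$
When $\Psi_{j-1}=1$ this holds trivially.

Fix $j_0$ with $C_1\sum_{j>j_0}K_j^2\le\frac16$. By Lemma 3.3, the event $\Psi_{j_0}\le\frac16$ has probability at least $c$. Suppose that $m\ge j_0$ and $C_1sT_m\le\frac16$. Given that event, $\Psi_m$ has mean at most $\frac12$, so $\Psi_m<1$ with probability at least $\frac12$. But $\Psi_m<1$ implies $|\mu_m-p|>1$.

We have shown that $\mathbb P_X(|\mu_m-p|\ge1)\ge c$ for all $s\le c/(1+T_m)$. For $m<j_0$ the same bound follows directly from Lemma 3.3. By (3.2), the matrices with these singular values form a bounded set of Lebesgue measure at least $c(1+T_m)^{-d}$. Lemma 3.2 finishes the proof. ∎

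*Proof of Theorem 2.6(1) and of the lower bound in Theorem 2.7(3).* Combine Lemma 3.5 with (2.3) and Examples 2.4 and 2.5. ∎

*Proof of Theorem 2.7(1) and (2).* Suppose that a gradient filter has $R_m=o(m^{-d/(d+1)})$. Lemma 3.4 gives $\sum K_m^2<\infty$ and $T_m=o(m^{1/(d+1)})$. Lemma 3.5 then gives $m^{d/(d+1)}Q_m\to\infty$, which contradicts $Q_m\le CR_m$.

For any equivariant filter, apply Lemma 3.3 on the ball $|X|\le1/(1+\bar\kappa_m)$. With Lemma 3.2 this gives $Q_m\ge c(1+\bar\kappa_m)^{-D}$. The same contradiction follows with $D$ in place of $d$. ∎

*Proof of Theorem 2.8(1).* Lemmas 3.2 and 3.3 give $Q_m\ge ce^{-C\bar\kappa_m}$. We have $\bar\kappa_m=O(\log m)$, by (2.3) for Algorithm 1 and by Lemma 3.4 for a filter with $R_m=O(1/m)$. ∎

### 3.3. Proof of Theorem 2.6(2)

**Lemma 3.6.** *For Algorithm 1 on a real sphere, there is $\gamma>0$ such that $\mathbb E_X|\mu_m-p|^2\le Cm^{-\gamma g(X)}$ for all $X\ne0$.*

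*Proof.* Put $W_j=1+\langle\mu_j,p\rangle$. Consider step $j$, and let $\mathbb E'$ denote expectation given the past. Write $x=\mu_{j-1}$, $W=W_{j-1}$, $K=K_j$, $\theta=\operatorname{dist}(x,Z_j)$ and $u=p-\langle x,p\rangle x$. Then $|u|^2=W(2-W)$, and almost surely
$$W_j-W=(1-W)(1-\cos K\theta)+\frac{\sin K\theta}{\sin\theta}\langle Z_j,u\rangle .$$

Reflection in $u^\perp$ preserves $\theta$, and $f_X(z)$ increases with $\langle z,p\rangle$. Hence $\mathbb E'[\langle Z_j,u\rangle\mid\theta]\ge0$. Since $\sin K\theta\ge K\sin\theta$, Lemma 3.1 shows that the last term has mean at least $gK|u|^2$. If $W\le1$, then $\theta\ge\pi/2$ with probability at least $\frac12$. Also $|\langle Z_j,u\rangle|\le|u|\sin\theta$. Consequently
$$\begin{aligned}\mathbb E'[W_j-W]&\ge gKW(2-W)+K^2(c-CW),\\|W_j-W|&\le C(K\sqrt W+K^2).\end{aligned} \tag{3.6}$$
From now on, $j$ exceeds a constant that does not depend on $X$.

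We first show that noise drives the filter away from $-p$, in the spirit of [11]. Put $U_j=A+jW_j$ with $A\ge1$, and $\Delta=U_j-U_{j-1}=W+j(W_j-W)$. By (2.3) and (3.6),
$$\mathbb E'\Delta\ge c(W+1/j),\qquad\Delta^2\le C(W+1/j),$$
with constants independent of $A$. Since $U_j\ge A$,
$$\frac1{U_j}\le\frac1{U_{j-1}}-\frac{\Delta-\Delta^2/A}{U_{j-1}^2}.$$
Fixing $A$ large, we get $\mathbb E'U_j^{-1}\le(1-2\gamma/j)U_{j-1}^{-1}$ for some $\gamma\in(0,\frac12]$. So $Y_j=W_j+1/j$ satisfies
$$\mathbb E_XY_j^{-1}\le Cj^{1-2\gamma}. \tag{3.7}$$

Next let $\phi(y)=y^{-\gamma}-2^{-\gamma}$ and $Y=Y_{j-1}$. By (3.6),
$$\mathbb E'[Y_j-Y]\ge gKY(2-Y)-Cj^{-2},\qquad|Y_j-Y|\le C\sqrt Y/j\le Y/2 .$$
Taylor's theorem gives
$$\mathbb E'\phi(Y_j)\le\phi(Y)-\gamma gKY^{-\gamma}(2-Y)+Cj^{-2}Y^{-\gamma-1}.$$
For $Y\le2$ we have $Y^{-\gamma}(2-Y)\ge\phi(Y)$. For $Y>2$ both sides are $O(1/j)$. Using $Y^{-\gamma}\le j^\gamma$ and (3.7), we conclude that
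$$\mathbb E_X\phi(Y_j)\le(1-\gamma gK_j)\,\mathbb E_X\phi(Y_{j-1})+Cj^{-1-\gamma}.$$
Since $g\le\frac12$, iteration and (2.3) give $\mathbb E_X\phi(Y_m)\le Cm^{-\gamma g}$. Finally, $|\mu_m-p|^2=2(2-W_m)\le C\phi(Y_m)+C/m$ by the convexity of $\phi$. ∎

*Proof of Theorem 2.6(2).* Fix $y\in\mathbb R^n\setminus\{0\}$ and take $X=y/T_m$. By (3.4), for $j\le m$,
$$\mu_j-\mu_{j-1}=\frac{K_j}{T_m}\,\alpha\lambda\big(y-\langle y,\mu_{j-1}\rangle\mu_{j-1}\big)+\Delta_j+O\big(K_j^2+K_j/T_m^2\big),$$
where the $\Delta_j$ are martingale differences of size $O(K_j)$.

Let $\varphi_y$ be the time-one map of $\dot x=\alpha\lambda(y-\langle y,x\rangle x)$. For fixed $j_0$, the inequalities of Doob and Gronwall give
$$\limsup_{m\to\infty}\mathbb E_{y/T_m}|\mu_m-\varphi_y(\mu_{j_0})|^2\le C_y\sum_{j>j_0}K_j^2 .$$
By Lemma 3.3, the law of $\mu_{j_0}$ tends to the uniform law as $m\to\infty$. Along the flow, the angle $\theta$ to $p$ satisfies $\dot\theta=-\alpha\lambda|y|\sin\theta$. Letting $j_0\to\infty$, we obtain
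$$\mathbb E_{y/T_m}\operatorname{dist}^2(\mu_m,p)\to h(\alpha\lambda|y|),\qquad h(t)=\int4\arctan^2\Big(e^{-t}\tan\frac{\operatorname{dist}(x,o)}2\Big)dx>0 .$$

Now substitute $X=y/T_m$ in Lemma 3.2. By Lemma 3.6, the integrands are at most $Ce^{-c|y|}$ for $|y|\le T_m$, and the region $|X|>1$ contributes $O(m^{-c})$ to $R_m$. Since $w_+(0)=w_-(0)$, dominated convergence gives
$$T_m^nR_m\to(2\pi\sigma_0^2)^{-n/2}e^{-1/(2\sigma_0^2)}(\alpha\lambda)^{-n}\int_{\mathbb R^n}h(|y|)\,dy\in(0,\infty).$$
Here $\alpha=\mathbb E|G|/\xi$, while $\lambda$ and $h$ depend only on $n$. With (2.3), this is the claim. ∎

### 3.4. Proof of Theorems 2.7(3) and 2.8(2)

It remains to prove the upper bounds for the Möbius filter. We treat it as a product of random matrices, following the analysis of Oja's algorithm by Jain, Jin, Kakade, Netrapalli and Sidford [9]. Exterior powers reduce $k$ columns to one, as in [12]. We need a bound in expectation that is uniform as the spectral gap closes.

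**Lemma 3.7.** *If $K_j\le Cj^{-2/3}$, then for every $X$ of full rank the Möbius filter satisfies*
$$\mathbb E_X|\mu_m-p|^2\le CV_m+C(1+gT_m)^{-d-1},\qquad V_m=\sum_{j\le m}K_j^2e^{-2g(T_m-T_j)}.$$

*Proof.* *Linearisation.* Let $v(x)\in\Lambda^k\mathbb K^{n+k}$ be the wedge product of the orthonormal columns of $2^{-1/2}\binom{x}{I_k}$. The map $x\mapsto[v(x)]$ is a smooth embedding of $\mathrm{St}$ into projective space. Hence
$$|x-p|\le C\sin\angle(v(x),v(p)). \tag{3.8}$$

Let $\hat H(Y)$ be the generator of $t\mapsto\Lambda^ke^{tH(Y)}$. Suppose that $Y=uP$ with $u\in\mathrm{St}$ and $P\succeq0$. Then $H(Y)\binom uI=\binom uIP$, and $H(Y)\preceq0$ on the orthogonal complement of these columns. So $v(u)$ is a top eigenvector of $\hat H(Y)$, with eigenvalue $\operatorname{tr}P$ and gap at least $\lambda_{\min}(P)$.

Put $v_*=v(p)$, $L_j=\hat H(Z_j)-(\operatorname{tr}\Gamma)I$ and $\bar L=\mathbb E_XL_j$. Then $\|L_j\|\le2k$. By Lemma 3.1, $\bar Lv_*=0$, and $\bar L\preceq-gI$ on $v_*^\perp$. Fix $m$ and put
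$$B_j=e^{K_mL_m}\cdots e^{K_{j+1}L_{j+1}},\qquad B_m=I .$$
By Example 2.5, $v(\mu_m)$ is proportional to $B_0v(\mu_0)$.

*Moments.* Let $r\ge2$. For a unit vector $w$ we have $|e^{KL_i}w|^r=1+rK\langle w,L_iw\rangle+O_r(K^2)$. Since $\bar L\preceq0$ and $\sum K_i^2<\infty$, all partial products have $r$-th moments bounded by a constant $C_r$. On the second exterior power, the mean generator is at most $-gI$. The same argument therefore gives
$$\mathbb E_X\big(e^{gT_m}\|\Lambda^2B_0\|\big)^r\le C_r. \tag{3.9}$$

Fix $j\ge1$. Set $w_j=v_*$ and $w_i=e^{K_iL_i}w_{i-1}$ for $i>j$. Telescoping gives
$$B_jv_*-v_*=\sum_{i=j+1}^me^{(T_m-T_i)\bar L}\Big(K_i(L_i-\bar L)w_{i-1}+O(K_i^2|w_{i-1}|)\Big).$$
The first terms in the brackets are martingale differences. For such differences, Burkholder's inequality gives $\|\sum\Delta_i\|_{L^r}^2\le C_r\sum\|\Delta_i\|_{L^r}^2$. Let $\Pi$ be the orthogonal projection onto $v_*^\perp$. We have $\|e^{t\bar L}\|\le1$ and $\|\Pi e^{t\bar L}\|\le e^{-gt}$ for $t\ge0$. By the Cauchy–Schwarz inequality, $\sum_iK_i^2e^{-g(T_m-T_i)}\le CV_m^{1/2}$. Hence
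$$\|B_jv_*-v_*\|_{L^r}\le C_rj^{-1/6},\qquad\|\Pi B_jv_*\|_{L^r}\le C_rV_m^{1/2}. \tag{3.10}$$

*A reference trajectory.* Let $\tau$ be the least $j\in\{1,\dots,m\}$ with $|B_jv_*-v_*|\le\frac12$. By (3.10), $\mathbb P_X(\tau>j)\le C_rj^{-r/6}$ for every $r$. So all moments of $\tau$ are bounded uniformly in $m$ and $X$. Using (3.10) with $r=4$,
$$\begin{aligned}\mathbb E_X\sin^2\angle(B_\tau v_*,v_*)&\le4\sum_j\mathbb E_X\big[|\Pi B_jv_*|^2\mathbf 1_{\tau=j}\big]\\&\le CV_m\sum_j\mathbb P_X(\tau=j)^{1/2}\le CV_m .\end{aligned} \tag{3.11}$$

*Forgetting the start.* The operator $B_0$ is a positive multiple of $\Lambda^kb$, where $b=e^{K_mH(Z_m)}\cdots e^{K_1H(Z_1)}$. The positive matrix $b^*b$ preserves the form $\operatorname{diag}(I_n,-I_k)$. Its logarithm therefore anticommutes with that matrix, and equals $H(Y)$ for some $Y$. So $B_0^*B_0$ has a top eigenvector $v(u)$, where $u\in\mathrm{St}$ depends only on the measurements. It follows that
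$$|B_0v(\mu_0)|\ge\zeta\|B_0\|,\qquad\zeta=\big|\det\tfrac12(I+u^*\mu_0)\big| .$$

Since $\mu_0$ is uniform and independent of $u$, the law of $\zeta$ depends only on the manifold. For fixed $u$, $\zeta^2$ is a non-zero real analytic function on a compact connected manifold. By the Weierstrass preparation theorem, a small negative power of such a function is integrable. So $\mathbb E\zeta^{-2\epsilon}<\infty$ for some $\epsilon\in(0,1]$ depending only on the manifold.

Put $y=B_0^{-1}B_\tau v_*$. Then $|y|\le e^{2kT_\tau}$ and $|B_0y|\ge\frac12$, and hence $\|B_0\|\ge1/(2|y|)$. Thus
$$\begin{aligned}\sin\angle(v(\mu_m),B_\tau v_*)&=\frac{|B_0v(\mu_0)\wedge B_0y|}{|B_0v(\mu_0)|\,|B_0y|}\le e^{-gT_m}\,\Xi,\\ \Xi&:=4\,\zeta^{-1}e^{4kT_\tau}\,e^{gT_m}\|\Lambda^2B_0\| .\end{aligned} \tag{3.12}$$
By (3.9) and $T_\tau\le\tau$, all moments of $\log^+\Xi$ are bounded. So the sine in (3.12) has mean square at most
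$$e^{-gT_m}+\mathbb P_X(\log\Xi>gT_m/2)\le C(1+gT_m)^{-d-1}.$$
Combining this with (3.8), (3.11) and the triangle inequality proves the lemma. ∎

*Proof of the upper bounds in Theorem 2.7(3).* Both gain sequences satisfy the hypothesis of Lemma 3.7, because $d\ge2$. By (3.3),
$$\int\big(e^{-2gt}+(1+gt)^{-d-1}\big)\,d\nu\le C(1+t)^{-d}\qquad(t\ge0).$$
Lemmas 3.2 and 3.7 therefore give
$$R_m\le CT_m^{-d}+C\sum_{j\le m}\frac{K_j^2}{(1+T_m-T_j)^d}\le CT_m^{-d}+C\max\{K_j:j\le m,\ T_j>T_m/2\}.$$
For the terms with $T_j\le T_m/2$ we used $\sum K_j^2<\infty$. For the others we used $\sum_jK_j(1+T_m-T_j)^{-d}\le C$.

If $K_j=j^{-d/(d+1)}$, then $T_j>T_m/2$ forces $j\ge cm$, and both terms are $O(m^{-d/(d+1)})$. For the gains (2.3) it forces $j\ge c\sqrt m$, and the bound is $O((\log m)^{-d})$. ∎

*Proof of Theorem 2.8(2).* By Lemma 3.2 we may work under $\mathbb P_o$, where $g=c_0$. Now $T_j=A\log j+O(1)$, so $e^{4kT_\tau}\le C\tau^{4kA}$ has bounded moments of all orders. Hölder's inequality gives $\mathbb E_o\Xi^\epsilon\le C$. Since a sine is at most $1$, the sine in (3.12) has mean square at most $Cm^{-\epsilon gA}$. If $A\ge1/(\epsilon g)$, this is $O(1/m)$. In that case also
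$$V_m\le C\sum_{j\le m}j^{-2}(j/m)^{2gA}\le C/m .$$
The claim follows from (3.8) and (3.11). ∎

## 4. Consequences for simulations

The simulations described in [6, Section 4] use model (U). On the four manifolds considered there, Theorems 2.6 and 2.7 give the following orders for the mean square error.

| Manifold | Lower bound for Algorithm 1 | Best rate of a gradient filter |
|---|---|---|
| $\mathrm{St}_{4,2}(\mathbb R)$ | $(\log m)^{-3}$ | $m^{-3/4}$ |
| $\mathrm{St}_{6,3}(\mathbb R)$ | $(\log m)^{-4}$ | $m^{-4/5}$ |
| $\mathrm{St}_{12,3}(\mathbb R)$ | $(\log m)^{-10}$ | $m^{-10/11}$ |
| $\mathrm{St}_{15,5}(\mathbb R)$ | $(\log m)^{-11}$ | $m^{-11/12}$ |

The variance $\hat\eta(v_m)$ reported by Algorithm 1 is at most $\xi^2/m$. In model (U) it therefore understates the mean square error by a factor of at least $cm/(\log m)^d$, however small the noise is.

This is compatible with the plots in [6]. The lower bound comes from particles whose smallest singular value is of order $1/\log m$, and a few runs are unlikely to draw one. The constants can also be very small, as the factor $\xi^n$ in Theorem 2.6(2) shows. What the theorems exclude is that the observed agreement with the linear Kalman filter persists in mean square as $m\to\infty$.
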